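# Certified Generative Metamodeling with $n^{1/4}$ Quantile Regressions: A Construction and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

To make covariate-dependent confidence intervals affordable, the E-QRGMM of Liang and Zhang (2026) reduces the number of central quantile levels in a generative metamodel from order $n^{1/2}$ to $n^{1/5}$. We determine how many levels such intervals need when coverage must hold without a known bound on derivatives. We work in the fixed-dimensional linear quantile model, with a known, bounded, continuous design and a known moment bound of order above two. We consider procedures that see the responses only through quantile regressions, gradient estimates and a bounded number of bootstrap resamples. A root-$n$ interval for the conditional mean then requires order $n^{1/4}$ levels even for normal data, and order $n^{1/2}$ if the grid is nonrandom. Conversely, $O(n^{1/4})$ fits at adaptive random levels certify the Wasserstein error of any generator at a given covariate, tails included, up to a factor of three and an additive $O(n^{-1/2})$. This yields valid intervals for all Lipschitz costs and all covariates, with root-$n$ length whenever the conditional densities are unimodal. For root-$n$ length uniformly over the model, the exact order is $n^{1/3}$ for one Lipschitz cost and $n^{1/2}$ for survival probabilities at interior covariates.

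**Keywords:** generative metamodeling; quantile regression; grid complexity; honest confidence intervals; lower bounds

## 1. Introduction

A generative metamodel is trained offline on $n$ simulation runs and is later asked about an estimand at a newly observed covariate. Quantile-regression-based generative metamodeling (QRGMM; Hong et al., 2023) interpolates quantile regressions fitted at about $n^{1/2}$ levels. Its efficient variant E-QRGMM (Liang and Zhang, 2026) uses estimated gradients and cubic Hermite interpolation. It keeps the root-$n$ rate on a central region $[\tau_L,\tau_U]$ with order $n^{1/5}$ levels there, although it retains order $n^{1/2}$ levels in the tails. Confidence intervals come from bootstrap refits on the same grid.

This leaves open how small the grid can be. A confidence interval must account for the error between grid points. That error depends on a fourth derivative whose size is unknown, and refitting on the same grid does not measure it. So the relevant question is how many levels are needed to *certify* root-$n$ accuracy.

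In this paper, we show that the answer in Wasserstein distance is $n^{1/4}$. A quantile function of bounded slope can be altered inside a cell of width $1/m$, while remaining monotone, only by an area of order $m^{-2}$. A fixed grid of $m$ levels overlooks such a change in every cell at once. Independent random levels are unlikely to overlook more than a few.

Our contributions, in the linear model of Section 3, are as follows.

- **Lower bounds.** For procedures built from quantile regressions, gradient estimates and bootstrap refits, a uniformly valid interval for the mean from $m$ central levels has length at least of order $m^{-2}$ under the normal law. On a nonrandom grid the bound is $m^{-1}$. Both hold for $m$ up to order $\sqrt{n/\log(B+2)}$, where $B\le n$ is the number of resamples. Thus no such procedure with $n^{1/5}$ central levels gives uniformly valid root-$n$ intervals.
- **A matching construction.** With $O(n^{1/4})$ fits in total, and no gradients or bootstrap, we certify the Wasserstein error of any generator. Validity needs no density or smoothness assumption. For a class containing all unimodal densities, we also construct a generator whose certificate is $O(n^{-1/2})$.
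- **The neighbouring thresholds.** Root-$n$ length uniformly over the model takes order $n^{1/3}$ levels for a Lipschitz cost, and $n^{1/2}$ for survival probabilities. If a fourth-derivative bound is given, uniform root-$n$ estimation on the central region takes order $n^{1/8}$ levels, and gradients cannot lower this.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 presents the construction, Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2. Related literature

**Grid size for quantile processes.** Volgushev et al. (2019) show that their spline projection has the oracle limit under Hölder smoothness $\eta$ exactly when its number of knots is much larger than $n^{1/(2\eta)}$. So the exponent $1/8$ is already attainable with four derivatives, but their necessity result concerns one estimator. Tsyawo (2026) shows that grids much larger than $n^{1/4}$ give asymptotically valid interpolated bands for a fixed, twice differentiable target. That exponent comes from interpolation error, and we show that nonrandom grids of order $n^{1/4}$ cannot certify it. Iwasawa and Nakanishi (2026) study the partial identification of means from fixed sets of quantiles. Chernozhukov et al. (2022) reduce the computing time per level.

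**Integration of monotone functions.** With exact function values, the worst-case error is of order $m^{-1}$ for deterministic rules (Kiefer, 1957) and $m^{-3/2}$ for adaptive randomized rules (Novak, 1992). Our exponents $1/2$ and $1/3$ are their statistical counterparts. Gaillard et al. (2023) characterize deterministic certified approximation, for which $L^1$ accuracy $\varepsilon$ costs order $1/\varepsilon$ values even for a linear function. Our randomized certificate costs $\varepsilon^{-1/2}$. We borrow greedy bisection from Novak and from Gaillard et al., and count cells in the manner of Birman and Solomjak (1967). A related square-root effect appears in the monotonicity tester of Ferreira Pinto (2023). Hiding bumps from randomized rules goes back to Bakhvalov (1959).

**Direct and honest inference.** Zhou and Portnoy (1996) bracket a conditional quantile by fits at nearby levels. Chernozhukov et al. (2009) use the pivotal distribution of the quantile regression score. We combine these ideas into a nonasymptotic bracket that needs no density and extends into the tails. The price of unknown smoothness for confidence intervals is a classical theme (Low, 1997).

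To our knowledge, the $n^{1/4}$ certification threshold is new, as are lower bounds covering actual regression fits together with their gradient estimates and bootstrap refits.

## 3. Problem formulation

We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$. Write $\underline u=\min(u,1-u)$, and let $\|\cdot\|_1$ be the norm of $L^1(0,1)$.

**Assumption 1 (Design).** The $x_i\in\mathbb R^p$ have first coordinate one and a known law $\nu$ with compact support. For every $b\ne0$, $\nu\{x:x^\top b=0\}=0$.

Let $\mathcal X$ be the convex hull of the support. Its interior is taken within the hyperplane of vectors with first coordinate one.

**Assumption 2 (Linear model).** We have $y_i=Q(U_i\mid x_i)$, where $U_i$ is uniform on $(0,1)$ and independent of $x_i$. For each $x\in\mathcal X$, the function $Q(u\mid x)=x^\top\beta(u)$ is continuous and nondecreasing, and $\int_0^1|Q(u\mid x)|^q\,du\le K^q$. The constants $q>2$ and $K$ are known.

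Let $\mathcal P$ be the class of these laws, and put $Y(x)=Q(U\mid x)$. Some tail restriction is unavoidable for inference on a mean (Bahadur and Savage, 1956). By monotonicity,
$$|Q(u\mid x)|\le K\underline u^{-1/q}.\tag{1}$$

An interval is *honest* over a class if it covers with probability at least $1-\alpha$ under every law in the class. Our intervals are honest over all of $\mathcal P$, and they are shorter at the following laws.

**Regular laws.** A law in $\mathcal P$ is *regular*, with constant $A$, if each $Q(\cdot\mid x)$ is locally absolutely continuous and its derivative has total variation at most $Au^{-1-1/q}$ on $[u,1-u]$ for all $u\le1/4$.

Laws with unimodal conditional densities are regular. Indeed, $Q'$ then decreases and afterwards increases. So $Q'(v)$ is at most one of the two difference quotients at $v$ with step $\underline v/2$, which is $O(K\underline v^{-1-1/q})$ by (1). The variation on $[u,1-u]$ is at most $Q'(u)+Q'(1-u)$.

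**Quantile-regression procedures.** Let $\hat\beta(\tau)$ be the minimum-norm minimizer of $\sum_i\rho_\tau(y_i-x_i^\top b)$, where $\rho_\tau(r)=(\tau-1\{r\le0\})r$. Fix $0<\tau_L<1/2<\tau_U<1$.

A *QR procedure* knows the covariates and the indices of $B\ge0$ bootstrap resamples, and it may randomize. It learns about the responses through finitely many adaptive queries $(\tau,\delta)$. For the original data and for every resample, a query returns:

- the fit $\hat\beta(\tau)$;
- if the query is *central*, meaning $\tau\in[\tau_L,\tau_U]$, also the set $\{i:|y_i-x_i^\top\hat\beta(\tau)|<\delta\}$.

The estimand is named after the last query. The returned set determines the gradient estimator of Liang and Zhang, so their Algorithm 1 is a QR procedure. Our lower bounds charge only for central queries. Our upper bounds charge for every fit.

## 4. Certified quantile-regression-based generative metamodeling

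### 4.1. Bracketing by neighbouring fits

Fix a compact set $\mathcal X_0$ in the interior of $\mathcal X$ that contains linearly independent points $a_1,\dots,a_p$. Write $x=\sum_ic_i(x)a_i$, and let $H=\max_{x\in\mathcal X}\max_i|c_i(x)|$. Fix $\gamma\in(1/q,1/2)$ and put
$$\epsilon(u)=C_*\,\underline u^{\gamma}/\sqrt n,$$
with $C_*$ from Lemma 1 below. Let $L$ be the largest integer with $4\epsilon(2^{-L})\le2^{-L}$, and let $J=[2^{-L},1-2^{-L}]$. Then $4\epsilon(u)\le\underline u$ on $J$, and $2^{-L(1-\gamma)}\asymp n^{-1/2}$. Hölder's inequality gives
$$\int_{(0,1)\setminus J}|Q(u\mid x)|\,du\le r_n:=K(2^{1-L})^{1-1/q}=o(n^{-1/2}).\tag{2}$$

For $u\in J$ and $s\le t$ in $J$, define
$$b^\pm(u)=\hat\beta(u\pm\epsilon(u)),\qquad \check Q(u\mid x)=x^\top b^-(u),\qquad D(s,t)=H\sum_{i=1}^p\big|a_i^\top\big(b^+(t)-b^-(s)\big)\big|.$$
The *area* of a cell $[s,t]$ is $(t-s)D(s,t)$.

### 4.2. Grid point design

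Split $J$ into the *blocks* $[2^{-k-1},2^{-k}]$ and $[1-2^{-k},1-2^{-k-1}]$, of *depth* $k=1,\dots,L-1$.

**Algorithm 1 (Offline stage, with parameter $m$).**

1. *Fixed grid.* Cut each block of depth $k$ into $\lceil m2^{-k/4}\rceil$ equal cells, and compute $b^\pm$ at the nodes. Let $\hat G(\cdot\mid x)$ interpolate $\check Q(\cdot\mid x)$ linearly between nodes, extended as a constant beyond each end of $J$. The generator is $\hat Y(x)=\hat G(U\mid x)$.
2. *Bisection.* Start again from the partition into blocks. Bisect a cell of largest area, $m$ times in succession. Of the $m+1$ partitions visited, keep one whose largest area $\theta$ is smallest. Call its cells $I_j=[s_j,t_j]$, $j\le m'$, where $m'\le m+2L$.
3. *Random levels.* Draw $V_j$ uniformly from $I_j$, independently over $j$. Compute $b^\pm(V_j)$ and $N=\sum_j|I_j|D(V_j,V_j)$.

For $m\ge\log n$, this takes $O(m)$ quantile regressions.

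### 4.3. Covariate-dependent uncertainty quantification

Put $\lambda=\log(4p/\alpha)$. Let $G\in L^1(0,1)$ describe any generator $G(U)$ at a covariate $x$. The Wasserstein distance satisfies $W_1(G(U),Y(x))\le\|G-Q(\cdot\mid x)\|_1$, with equality if $G$ is the generator's quantile function.

On $I_j$, let $\tilde G$ be $G$ clipped to the interval $\check Q(s_j\mid x)\pm D(s_j,t_j)$. Outside $J$, let $\tilde G=0$. The *certificate* is
$$R(G,x)=\|G-\tilde G\|_1+2\sum_j|I_j|\,\big|\tilde G(V_j)-\check Q(V_j\mid x)\big|+2N+8\theta\lambda+r_n.$$
For our own generator, put $R^*=H\sum_iR(\hat G(\cdot\mid a_i),a_i)$.

For a single 1-Lipschitz cost $g$, normalized by $g(0)=0$, we also use the interval
$$\sum_j|I_j|\,g\big(\check Q(V_j\mid x)\big)\ \pm\ \big(N+\theta\sqrt{2m'\lambda}+r_n\big).\tag{3}$$
None of these quantities requires a further regression.

## 5. Theoretical analysis

We first state two lemmas behind the upper bounds. In Lemma 2 and Theorem 1, constants depend only on $\nu$, $\mathcal X_0$, the points $a_i$, and $q,\gamma,K,\alpha$, and also on $A$ where regularity is assumed.

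**Lemma 1 (Density-Free Bracketing).** Under Assumptions 1 and 2, there are $C_*$ and $n_0$, depending only on $\nu,\mathcal X_0,\gamma,\alpha$, with the following property. For $n\ge n_0$, on an event $\mathcal E$ of probability at least $1-\alpha/4$, all $u\in J$ and $x\in\mathcal X_0$ satisfy
$$Q(u-2\epsilon(u)\mid x)\le x^\top b^-(u)\le Q(u\mid x)\le x^\top b^+(u)\le Q(u+2\epsilon(u)\mid x).$$

**Lemma 2 (Cell Areas).** On $\mathcal E$ the following hold.

1. For $s\le u\le t$ in $J$ and $x\in\mathcal X$, $\;|Q(u\mid x)-\check Q(s\mid x)|\le D(s,t)$.
2. Cells of length $h$ that tile a block of depth $k$ have total area at most $C2^{k/q}(h+2^{-\gamma k}n^{-1/2})$. Also $\int_JD(u,u)\,du\le Cn^{-1/2}$.
3. If $m\le\sqrt n/\log n$, then $\theta\le Cm^{-2}$.

**Theorem 1 (Upper Bounds).** Let Assumptions 1 and 2 hold, let $n\ge n_0$, and let $\log n\le m\le\sqrt n/\log n$. Each of the following statements holds with probability at least $1-\alpha$.

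**(a)** Fix $x\in\mathcal X$, and let $G$ be independent of the $V_j$ given the data. Then
$$\|G-Q(\cdot\mid x)\|_1\le R(G,x)\le3\|G-Q(\cdot\mid x)\|_1+C(m^{-2}+n^{-1/2}).$$

**(b)** We have $\sup_{x\in\mathcal X}W_1(\hat Y(x),Y(x))\le R^*$. If the law is regular, then also $R^*\le C(m^{-2}+n^{-1/2})$.

**(c)** For fixed $x\in\mathcal X$ and $g$, the interval (3) covers $\mathbb Eg(Y(x))$ and has length at most $C(m^{-3/2}+n^{-1/2})$.

**(d)** The fixed grid alone gives covering intervals of length at most $C(m^{-1}+n^{-1/2})$ for every $\mathbb Eg(Y(x))$ with $x\in\mathcal X$, and for every $\mathbb P(Y(x)>y)$ with $x\in\mathcal X_0$. This part needs no upper limit on $m$.

By (b), the intervals $\int_0^1g(\hat G(u\mid x))\,du\pm R^*$ cover simultaneously for all covariates and all 1-Lipschitz costs.

The lower bounds use a small class of laws. Let $\Phi$ be the standard normal distribution function. Fix a compact interval $W\subset(\Phi^{-1}(\tau_L),\Phi^{-1}(\tau_U))$ with length in $(0,1]$. For $M\in[1,\infty]$, let $\mathcal N_M$ consist of the laws $y_i=T(\Phi^{-1}(U_i))$, where $T$ is infinitely differentiable, equals the identity outside $W$, and satisfies
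$$|T'-1|\le\tfrac12,\qquad |T''|,\ |T'''|,\ |T^{(4)}|\le M.$$
We identify a law with its map $T$, and call $T=\mathrm{id}$ the *normal law*. Every member satisfies the assumptions of Liang and Zhang, which put no numerical bound on derivatives. Also $\mathcal N_\infty\subset\mathcal P$ once $K\ge1+\|\Phi^{-1}\|_{L^q}$.

**Lemma 3 (Locality of All Fits).** Let Assumption 1 hold, let $\iota\in(0,1)$ and $B\le n$, and put $\zeta=\sqrt{\log(B+2)/n}$. For large $n$ there is an event $\mathcal G$ of probability at least $1-\iota$, determined by the $(x_i,U_i)$ and the resampling indices, on which the following holds. For every $T\in\mathcal N_\infty$, each of the $B+1$ datasets, every minimizer $b$ at any level $\tau$, and all $x\in\mathcal X$:

1. $|x^\top b-T(\Phi^{-1}(\tau))|<C_2\zeta$ if $\tau\in[\tau_L,\tau_U]$;
2. $x^\top b<\min W$ if $\tau<\tau_L$, and $x^\top b>\max W$ if $\tau>\tau_U$.

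Here and in Theorem 2, the constants and the threshold on $n$ depend only on $\nu,\tau_L,\tau_U,W,\iota$.

**Theorem 2 (Lower Bounds).** Let Assumption 1 hold and let $\alpha,\iota\in(0,1)$. There is $c>0$ such that the following is true for large $n$, $B\le n$ and $1\le m\le c\sqrt{n/\log(B+2)}$. Suppose a QR procedure makes at most $m$ central queries, and its intervals for the estimands concerned are honest over $\mathcal N_M$. Put $\Delta=\min(m^{-1},Mm^{-4})$. Each of the following bounds holds with probability at least $1-\alpha-3\iota$.

**(a)** Under the normal law, the interval for the mean has length at least $c\Delta/m$.

**(b)** If the central queries are nonrandom, that length is at least $c\Delta$.

**(c)** There is a threshold $y$ such that, under the normal law, the interval for $\mathbb P(Y>y)$ has length at least $c\Delta$. The same is true for some central quantile.

**(d)** Under some law in $\mathcal N_M$, the interval for the mean has length at least $c\Delta/\sqrt m$.

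Take $M=\infty$, so that $\Delta=1/m$. Suppose that $\alpha<1/2$, that $B$ is bounded, and that $\mathcal N_\infty\subset\mathcal P$. The two theorems then give the exact order of the number of levels needed for intervals that are honest over $\mathcal P$ and have median length $O(n^{-1/2})$.

| Estimand, named after training | Queries | At each regular law | Uniformly over $\mathcal P$ |
|---|---|---|---|
| Mean or Lipschitz cost | nonrandom | $n^{1/2}$ | $n^{1/2}$ |
| Mean or Lipschitz cost | adaptive, random | $n^{1/4}$ | $n^{1/3}$ |
| Survival probability, $x\in\mathcal X_0$ | any | $n^{1/2}$ | $n^{1/2}$ |

**Consequence for E-QRGMM.** That method makes order $n^{1/5}$ nonrandom central queries. Suppose $B\le n$ and its interval for the mean has length $o_{\mathbb P}(n^{-1/5})$ under the normal law, as any root-$n$ interval does. Since part (b) applies to every $\alpha<1$, its worst-case coverage over $\mathcal N_\infty$ tends to zero. The unfavourable laws change with $n$, so this is compatible with good coverage at a fixed smooth law.

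**A known derivative bound.** Fix $M<\infty$. An estimator whose central sup-norm error is at most $r$ with probability $3/4$, throughout $\mathcal N_M$, gives honest intervals of length $2r$. By part (c), $r=O(n^{-1/2})$ forces $m\gtrsim n^{1/8}$. Piecewise cubic Lagrange interpolation at equally spaced levels has error $O_{\mathbb P}(n^{-1/2})+O(m^{-4})$ on $\mathcal N_M$, by Lemma 3 with $B=0$. So for estimation, the exponent $1/8$ of Volgushev et al. (2019) is optimal among all QR procedures.

## 6. Conclusion and discussion

For QR procedures, the exponent $1/5$ can be lowered to $1/8$, and no further, if a bound on four derivatives is trusted. Honest root-$n$ intervals for the mean without such a bound require at least the exponent $1/4$. At regular laws, adaptive random levels attain $1/4$ over the whole quantile range, whereas E-QRGMM fits order $n^{1/2}$ levels in total for each resample.

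The lower bounds count quantile levels. They do not apply to methods that compute other statistics from the raw responses, such as least squares. The constant $C_*$ comes from a compactness argument and is conservative, and we report no numerical experiments. Calibrating it for practical sample sizes is a natural next step.

## Appendix. Proofs

### Proof of Lemma 1

*Step 1: A finite family of covariate sets.* Let $v,d$ be unit vectors with $\max_{\mathcal X_0}x^\top v\ge0$. Then $\nu(x^\top v>0)>0$. Otherwise $x^\top v\le0$ on $\mathcal X$ with equality at an interior point, which forces $v=0$.

Since $\nu(x^\top d=0)=0$, the set $\{x\in\mathcal X:x^\top v>2\kappa,\ |x^\top d|>2\kappa\}$ has positive mass for some $\kappa>0$. On this set, $x^\top v'>0$ and $|x^\top d'|>\kappa$ for all $(v',d')$ near $(v,d)$.

By compactness, there are $\kappa>0$ and a finite family $\mathcal S$ of subsets of $\mathcal X$, each of positive mass, with the following property. For all nonzero $v,d$ with $\max_{\mathcal X_0}x^\top v\ge0$, some $S\in\mathcal S$ satisfies
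$$x^\top v>0\quad\text{and}\quad|x^\top d|\ge\kappa\|d\|\qquad\text{for all }x\in S.\tag{4}$$

*Step 2: A deterministic bracket.* Let $\phi(x)=(x,(1_S(x))_{S\in\mathcal S})$. Call weights $w_i\ge0$ with sum $n$ *balanced* if $n^{-1}\sum_iw_i1_S(x_i)\ge\nu(S)/2$ for all $S\in\mathcal S$. Put
$$Z(t)=\frac1n\sum_iw_i\phi(x_i)(1\{U_i\le t\}-t),\qquad C_0=\frac{2(1+1/\kappa)}{\min_S\nu(S)}.$$
Let $b$ minimize the weighted loss at level $\tau$, with balanced weights, and let $t\in(0,1)$. We claim that
$$|t-\tau|>C_0(\|Z(t)\|+\|Z(\tau)\|)\ \Longrightarrow\ (t-\tau)\big(Q(t\mid x)-x^\top b\big)\ge0\ \text{ on }\mathcal X_0.\tag{5}$$

Optimality gives $\xi_i\in[0,1]$ with $\sum_iw_ix_i(\xi_i-\tau)=0$, where $\xi_i=1$ if $y_i<x_i^\top b$ and $\xi_i=0$ if $y_i>x_i^\top b$. Put $d=b-\beta(\tau)$ and $e_i=x_i^\top d\,(\xi_i-1\{U_i\le\tau\})$. Then
$$\frac1n\sum_iw_ie_i\le\|d\|\,\|Z(\tau)\|.$$
Each $e_i$ is nonnegative. Indeed, if $x_i^\top d>0$ and $U_i\le\tau$, monotonicity gives $y_i<x_i^\top b$, so $\xi_i=1$. If $x_i^\top d<0$ and $U_i>\tau$, then likewise $\xi_i=0$. The other cases follow from $0\le\xi_i\le1$.

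Suppose the conclusion of (5) fails at some point of $\mathcal X_0$. Then $d\neq0$.

- If $t>\tau$, apply (4) with $v=b-\beta(t)$. On $S$ we have $x^\top d\ge x^\top v>0$. If $x_i\in S$ and $U_i\in(\tau,t]$, then $y_i\le x_i^\top\beta(t)<x_i^\top b$, so $e_i\ge\kappa\|d\|$.
- If $t<\tau$, apply (4) with $v=\beta(t)-b$. On $S$ we have $-x^\top d\ge x^\top v>0$. If $x_i\in S$ and $U_i\in(t,\tau]$, then $y_i>x_i^\top b$, so again $e_i\ge\kappa\|d\|$.

In either case, the weighted fraction of such observations is at least $|t-\tau|\nu(S)/2-\|Z(t)\|-\|Z(\tau)\|$. It is also at most $\|Z(\tau)\|/\kappa$. This contradicts the hypothesis of (5).

*Step 3: The score process.* Take $w_i=1$. By Chebyshev's inequality, these weights are balanced with probability at least $1-\alpha/8$ for $n\ge n_0$.

The process $Z(t)/(1-t)$ is a martingale, with second moment at most $Ct/n$ for $t\le1/2$. For $k\ge1$, Doob's inequality gives
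$$\mathbb P\Big(\sup_{t\le2^{-k}}\|Z(t)\|>C_12^{-(k+1)\gamma}n^{-1/2}\Big)\le C\,2^{-k(1-2\gamma)}/C_1^2.$$
Sum over $k$, and argue symmetrically near one. For large $C_1$, with probability at least $1-\alpha/8$, we have $\|Z(t)\|\le C_1\underline t^\gamma/\sqrt n$ for all $t$. Let $\mathcal E$ be the intersection of the two events, and set $C_*=3C_0C_1$.

Every $t$ within $2\epsilon(u)$ of $u\in J$ has $\underline t\le\frac32\underline u$. Since $2(3/2)^\gamma<3$, the hypothesis of (5) holds for $\tau=u\pm\epsilon(u)$ and $t=\tau\pm\epsilon(u)$. These four choices give the four inequalities. ∎

### Proof of Lemma 2

*Step 1: Oscillation.* By Lemma 1, $a_i^\top b^-(s)\le Q(u\mid a_i)\le a_i^\top b^+(t)$. Expanding $x$ in the $a_i$ proves part 1. For the nondecreasing function $\bar Q=H\sum_iQ(\cdot\mid a_i)$, Lemma 1 also gives
$$D(s,t)\le\bar Q(t+2\epsilon(t))-\bar Q(s-2\epsilon(s)).\tag{6}$$

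*Step 2: Overlap.* In a block of depth $k$, we have $\epsilon(u)\le\epsilon_k:=C_*2^{-\gamma k}n^{-1/2}$. The arguments in (6) lie in $[2^{-k-2},1-2^{-k-2}]$, over which $\bar Q$ increases by at most $C2^{k/q}$, by (1).

For a tiling by cells of length $h$, each point lies in at most $2+4\epsilon_k/h$ of the enlarged cells in (6). This gives the bound on the total area. By Fubini's theorem, the integral of $D(u,u)$ over the block is at most $C\epsilon_k2^{k/q}$. Summing over $k$, with $\gamma>1/q$, completes part 2.

*Step 3: Counting bisections.* Let $\vartheta=\Gamma m^{-2}$ with $\Gamma\ge1$. If $\theta>\vartheta$, then all $m$ bisected cells had area above $\vartheta$. They are distinct dyadic subcells of the blocks. In a block of depth $k$, the number of dyadic subcells with length $h$ and area above $\vartheta$ is at most
$$\min\big\{2^{-k}/h,\ C2^{k/q}h/\vartheta\big\}+C2^{k/q}\epsilon_k/\vartheta.$$
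There are none unless $\vartheta/(C2^{k/q})<h\le2^{-k}$, which leaves $O(\log n)$ dyadic values of $h$. The minimum sums over dyadic $h$ to at most $C(2^{-k(1-1/q)}/\vartheta)^{1/2}$. Summing over the blocks gives
$$m\le C\vartheta^{-1/2}+\frac{C\log n}{\vartheta\sqrt n}\le\frac{2Cm}{\sqrt\Gamma}.$$
This is false for a large constant $\Gamma$. ∎

### Proof of Theorem 1

Condition on data in $\mathcal E$, and on $G$. The conditional mean of $N$ is $\int_JD(u,u)\,du$. By Lemma 2 and Markov's inequality, $N\le Cn^{-1/2}$ except with probability $\alpha/4$. This leaves a failure probability of $\alpha/2$ for each part. Write $Q=Q(\cdot\mid x)$.

*Step 1: Part (a).* Let $X_j=|I_j|\,|\tilde G(V_j)-Q(V_j)|$. By Lemma 2, these independent variables lie in $[0,2\theta]$. Their sum $X$ has mean $\mu=\int_J|\tilde G-Q|$ and variance at most $2\theta\mu$. By Bernstein's inequality, except with probability $2e^{-\lambda}=\alpha/(2p)$,
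$$|X-\mu|\le2\sqrt{\theta\mu\lambda}+\tfrac43\theta\lambda\le\mu/2+4\theta\lambda.$$
The sum in the definition of $R$ differs from $X$ by at most $N$. Hence
$$\|G-\tilde G\|_1+\mu+r_n\ \le\ R\ \le\ \|G-\tilde G\|_1+3\mu+16\theta\lambda+4N+r_n.$$
By (2), the left side is at least $\|G-Q\|_1$.

On $J$ the clipping interval contains $Q$, so $|G-\tilde G|+|\tilde G-Q|=|G-Q|$ there. Thus $\mu\le\|G-Q\|_1$ and $\|G-\tilde G\|_1+\mu\le\|G-Q\|_1+r_n$. The upper bound follows from $\theta\le Cm^{-2}$.

*Step 2: Part (b).* Apply Step 1 at $a_1,\dots,a_p$ with a union bound. Both $\hat G$ and $Q$ are linear in $x$, so $\|\hat G(\cdot\mid x)-Q(\cdot\mid x)\|_1\le R^*$ on $\mathcal X$. It remains to show that $\|\hat G-Q\|_1\le C(m^{-2}+n^{-1/2})$ at a regular law.

In a block of depth $k$, the fixed grid has spacing $h_k\le2^{-3k/4}/m$. The $L^1$ error of interpolating $Q$ itself is at most $h_k^2$ times the variation of $Q'$ on the block. This is at most $Cm^{-2}2^{-k(1/2-1/q)}$.

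By (1), $\inf_{[1/4,3/4]}Q'\le C$. Regularity then gives $\bar Q'\le C2^{k(1+1/q)}$ on $[2^{-k-2},1-2^{-k-2}]$. By (6), each node error in the block is at most $C\epsilon_k2^{k(1+1/q)}$. The node errors therefore contribute at most $Cn^{-1/2}2^{-k(\gamma-1/q)}$ in $L^1$.

Both bounds are summable in $k$. Outside $J$, Lemma 1 and (1) give $|\hat G|\le C2^{L/q}$, so this region contributes $O(r_n)$.

*Step 3: Part (c).* The independent variables $|I_j|g(Q(V_j))$ each have range at most $2\theta$, and their sum has mean $\int_Jg(Q)$. By Hoeffding's inequality, the sum is within $\theta\sqrt{2m'\lambda}$ of its mean except with probability $2e^{-\lambda}$. Replacing $Q$ by $\check Q$ costs at most $N$, and the tails cost at most $r_n$. Finally, $\theta\sqrt{m'}\le Cm^{-3/2}$.

*Step 4: Part (d).* Sum $(t-s)g(\check Q(s\mid x))$ over the cells $[s,t]$ of the fixed grid. The result differs from $\mathbb Eg(Y(x))$ by at most the total area plus $r_n$. This bound is observable, and it is at most $C(m^{-1}+n^{-1/2})$ by part 2 of Lemma 2.

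For $x\in\mathcal X_0$, let $t$ be the first node with $\check Q(t\mid x)>y$, or $t=1$ if there is none. Let $s$ be the last node below $t$. Lemma 1 gives $\mathbb P(Y(x)\le y)\in[s-2\epsilon(s),t]$, with lower end zero if $s$ does not exist. The length is at most $m^{-1}+Cn^{-1/2}$. ∎

### Proof of Lemma 3

*Step 1: The event.* Let $c_0=\min_{\|v\|=1}\mathbb E|x^\top v|>0$ and $\eta=c_0/16$. For this proof, choose $\mathcal X_0$ so that every point of $\mathcal X$ is within distance $\eta$ of it. Take the corresponding $\phi$ from the proof of Lemma 1.

For each coordinate of $\phi$, the functions $\phi(x)1\{u\le t\}$ form a bounded VC-subgraph class. For $n$ independent draws from any law, the expected uniform deviation of their averages is therefore at most $C/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By the bounded differences inequality, the deviation exceeds $(C+s)/\sqrt n$ with probability at most $e^{-cs^2}$.

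Apply this to the sample and, conditionally, to each resample, and take a union bound. With probability at least $1-\iota/2$, the multiplicity weights $w$ of all $B+1$ datasets satisfy
$$\sup_{0\le t\le1}\Big\|\frac1n\sum_iw_i\phi(x_i)1\{U_i\le t\}-t\,\mathbb E\phi\Big\|\le C\zeta.\tag{7}$$
Let $\mathcal G$ also require $\max_i|\Phi^{-1}(U_i)|\le2\sqrt{\log n}$, which fails with probability at most $2/n$.

For large $n$, all the weights are balanced on $\mathcal G$. With $Q=T\circ\Phi^{-1}$, (5) then gives
$$Q(\tau-C_3\zeta)\le x^\top b\le Q(\tau+C_3\zeta)\quad\text{on }\mathcal X_0,\tag{8}$$
where each inequality holds whenever its argument is in $(0,1)$. This is simultaneous in $T$, because (5) is deterministic.

*Step 2: Moderate levels.* We have $Q'(u)\le C/\underline u$. If $\underline\tau\ge2C_3\zeta$, applying (8) at the $a_i$ gives $|x^\top b-Q(\tau)|\le C\zeta/\underline\tau$ on $\mathcal X$. This proves part 1. Since $W$ is at positive distance from $\Phi^{-1}(\tau_L)$ and $\Phi^{-1}(\tau_U)$, it also proves part 2 for $\underline\tau\ge C_4\zeta$, with $C_4$ large.

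*Step 3: Extreme levels.* Let $\tau<C_4\zeta$; the upper tail is symmetric. Since $\zeta=n^{-1/2+o(1)}$, for large $n$ (8) gives
$$\max_{\mathcal X}x^\top b\le-\tfrac12\sqrt{\log n}+\eta\|b\|.\tag{9}$$
Now $\rho_\tau(r)\ge\tau r$, with equality for $r\ge0$. Comparing $b$ with the constant fit $\min_iy_i$ yields
$$\frac1n\sum_iw_ix_i^\top b\ge\min_iy_i\ge-2\sqrt{\log n}.$$
Using (9), and (7) at $t=1$, and taking expectations over $x\sim\nu$, we get
$$c_0\|b\|\le2\,\mathbb E(x^\top b)_+-\mathbb Ex^\top b\le(2\eta+C\zeta)\|b\|+2\sqrt{\log n}.$$
So $\|b\|\le4\sqrt{\log n}/c_0$ for large $n$. Then (9) is at most $-\frac14\sqrt{\log n}<\min W$. ∎

### Proof of Theorem 2

*Step 1: Perturbations.* Divide $W$ into $\ell=\lceil12m/\iota^2\rceil$ cells $[z_k,z_k+h]$, so that $h\asymp1/m$. For small $c$, the restriction on $m$ ensures $h>2C_2\zeta$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/4,3/4]$. For $\sigma\in[-1,1]^\ell$, put
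$$T_\sigma(z)=z+c_1\Delta\sum_k\sigma_k\varphi\big((z-z_k)/h\big).$$
For a small constant $c_1$, we have $T_\sigma\in\mathcal N_M$ and $c_1\Delta\le h/4$. Each $T_\sigma$ maps every cell onto itself. The mean of its law is $\sum_k\sigma_k\mu_k$, where all $\mu_k\ge\mu_0:=c_2\Delta h$ for a constant $c_2>0$.

*Step 2: Identical runs.* Run the procedure under every $\sigma$ with the same $(x_i,U_i)$, resampling indices and random seed, and assume $\mathcal G$. Say that a central query $(\tau,\delta)$ *touches* the cells within distance $C_2\zeta$ of one of the three points
$$T_\sigma(\Phi^{-1}(\tau))+\{-\delta,0,\delta\}.$$
A run touches at most $6m\le\iota^2\ell/2$ cells.

We claim that if $\sigma'$ agrees with $\sigma$ on the cells touched under $\sigma$, then the two runs have the same queries, answers and touched cells. By induction, it suffices to consider one common query.

A response that differs between the two datasets has both of its values in the same untouched cell. Let $O$ be the open set of vectors $b$ satisfying the conclusion of Lemma 3 for $T_\sigma$ and this $\tau$. For $b\in O$, both values lie strictly on one side of $x_i^\top b$, and that side does not depend on $b$. So the two loss functions differ by a constant on $O$.

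The set $O$ contains all minimizers under $\sigma$. These are local, and hence global, minimizers under $\sigma'$, and they are the only ones in $O$. They thus form a nonempty, relatively open and closed subset of the convex set of minimizers under $\sigma'$. So the two sets of minimizers coincide, and the fits agree. This applies to each of the $B+1$ datasets.

For a central query, an untouched cell contains neither of the points $x_i^\top\hat\beta(\tau)\pm\delta$, so the returned index sets agree. Any cell containing $\Phi^{-1}(\tau)$ is touched, so $T_\sigma$ and $T_{\sigma'}$ agree at that point. Hence the query touches the same cells in both runs, which proves the claim.

*Step 3: Parts (a)–(c).* Let $s$ be uniform on $[0,1]$. If an estimand increases in $s$ with slope at least $r$, then a fixed interval $I$ contains it with probability at most
$$\min(1,|I|/r)\le\iota+1\{|I|\ge\iota r\}.$$
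Suppose a random $\sigma$, depending on $s$, gives the same run as $\sigma=0$ except with probability $2\iota$. Let $I^0$ be the interval reported under $\sigma=0$. Averaging the coverage requirement over $\sigma$ gives
$$1-\alpha\le3\iota+\mathbb P(|I^0|\ge\iota r).\tag{10}$$

For (a), choose a cell $k$ uniformly, set $\sigma_k=s$, and set the other coordinates to zero. The run under $\sigma=0$ touches cell $k$ with probability at most $\iota$, and $\mathcal G$ fails with probability at most $\iota$. So (10) holds with $r=\mu_0\asymp\Delta/m$.

For (b), the cells touched under $\sigma=0$ are nonrandom. Set $\sigma_k=s$ on all the other cells, of which there are at least $\ell/2$, and zero on the touched cells. Then (10) holds with $r=\mu_0\ell/2\asymp\Delta$.

For (c), choose $\sigma$ as in (a), and let $y$ be the midpoint of cell $k$. Then $\mathbb P(Y>y)=1-\Phi(y-sc_1\Delta)$, and the quantile at level $\Phi(y)$ is $y+sc_1\Delta$. Both have slope at least a constant times $\Delta$. So (10) holds on average over $k$, and hence for some $k$.

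*Step 4: Part (d).* Take $\sigma$ uniform on $\{-1,1\}^\ell$, and fix all other randomness in $\mathcal G$. By Step 2, the cube is partitioned into subcubes on which the run is constant. Each subcube has at least $\ell/2$ free signs.

Erdős (1945) shows that a sum of $f$ independent random signs, with coefficients at least $\mu_0$, lies in a given open interval of length $2\mu_0$ with probability at most $2^{-f}\binom f{\lfloor f/2\rfloor}\le f^{-1/2}$. Within a subcube, an interval of length at most $\Lambda=\iota\mu_0\sqrt\ell/3$ therefore covers the mean with probability at most
$$(1+\Lambda/\mu_0)\sqrt{2/\ell}\le\iota.$$
Averaging the coverage requirement shows that, for some $\sigma$, the length exceeds $\Lambda\asymp\Delta/\sqrt m$ with probability at least $1-\alpha-2\iota$. ∎
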